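\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\Gbar}{\overline{\mathcal G}}
\newcommand{\Gsrc}{\mathcal G^{\mathrm{src}}}

\title{A Short Proof of Resolution-Independent Error Bounds\\
for Kernel SGD via Spectral Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In encoder--decoder operator learning, the algorithm uses a kernel that depends
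on the resolution, whereas the regularity of the target is measured by a
limiting kernel. Shi, Yang, and Zhou bounded the prediction error of regularized
stochastic gradient descent in this setting, for decreasing and for constant
step sizes. We give one short, self-contained proof of both bounds, for the full
range of parameters and with the same dependence on the regularization parameter
and the step size. After the iterates are centered at their mean, the limiting
kernel enters only the bias, where a binomial series removes it. The variance is
an integral over spectral cutoffs. Above each cutoff it obeys the scalar
recursion of strongly convex stochastic approximation. The proof gives an
explicit step-size threshold and applies unchanged to non-diagonal kernels.
\end{abstract}

\section{Introduction}

A common way to learn a map between function spaces is to encode inputs and
outputs as vectors, fit a model to the encoded data, and decode its predictions.
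When the model is a kernel method, each encoding resolution produces a different
kernel on the input space. Shi, Yang, and Zhou \cite{SYZ} proposed to state the
regularity of the target in terms of the limit of these kernels. Their main
result \cite[Theorems~4.1 and~4.2]{SYZ} says that $t$ steps of regularized
stochastic gradient descent (SGD) give
\[
\text{error}\ \lesssim\ \Delta^{2\min\{r,1\}}+\lambda^{2\min\{r,1\}}
+\text{output-encoding error}+C_{\mathrm{sgd}}\,t^{-\theta}.
\]
Here $\Delta$ measures the distance to the limiting kernel, $r>0$ is the
regularity of the target, $\lambda$ is the regularization parameter,
$\theta\in(0,1)$ is the step-size exponent, and $C_{\mathrm{sgd}}$ is explicit.
Their bounds for wide neural networks are deduced from this result.

The proof in \cite[Section~7]{SYZ}, the only one known to us, follows the
integral operator approach to online learning \cite{YP,YS}. It introduces a
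ridge estimator for each of the two kernels and expands the iterate around the
first of them as a martingale sum. It then compares the two ridge estimators,
compares the operator products generated by the two kernels, and estimates the
resulting weighted sums of step sizes, once for each schedule. This takes
thirteen lemmas and propositions. The present paper proves the same theorems
with one lemma and two propositions, by making two changes.

First, we center the iterate at its mean. The bias is then $q(L)$ applied to the
projected target, where $L$ is the finite-resolution integral operator and
$0\le q\le1$. Since $q(L)$ is a contraction, we may perturb the target and leave
the dynamics alone. Neither the ridge estimator nor the iteration of the limiting
kernel is needed, and the variance involves neither $\Delta$ nor $r$.

Second, we write the squared prediction norm as an integral of squared norms of
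spectral projections in the reproducing kernel Hilbert space (RKHS):
\begin{equation}\label{eq:idea}
\|h\|_{\rho_u}^2=\int_\lambda^\infty
\big\|\mathbf 1_{(x,\infty)}(L+\lambda I)\,h\big\|_K^2\,\mathrm dx .
\end{equation}
Above the cutoff $x$ the regularized risk has curvature at least $x$, so one SGD
step gives a scalar inequality with contraction factor $1-\eta_tx$. This
replaces the martingale expansion and the weighted sums, for both schedules at
once. The logarithm in $C_{\mathrm{sgd}}$ appears as the integral of $1/x$.

Apart from this use of \eqref{eq:idea}, for which we know no earlier source, the
ingredients are known. Population gradient descent is a standard reference
sequence for SGD; see, e.g., \cite{LR}. Source conditions are transferred between
nearby operators in the analysis of spectral regularization \cite{BPR,DFH}.
Lemma~\ref{lem:power} is classical (see \cite{KK} for $r\le1$), and the idea of
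using the binomial series for such estimates appears in
\cite[Appendix~C.2]{DFH}. The scalar recursion goes back to Chung \cite{Chung},
and we cut it at a free index as Bach and Moulines do \cite{BM}. Related spectral
recursions for noiseless SGD, indexed by powers or by eigenvectors of the
covariance operator, appear in \cite{BBG,VPF}. From \cite{YP,SYZ} we keep the
induction that bounds the iterates uniformly, and from \cite{SYZ} the final
exchange of an exponential for a power. No estimate from these papers is assumed.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:bounds} states the
two theorems, and Section~\ref{sec:proofs} proves them.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $\U$ and $\V$ be real separable Hilbert spaces, and let $z_t=(u_t,v_t)$,
$t\ge1$, be independent copies of a random pair $(u,v)\in\U\times\V$. We write
$z^t=(z_1,\dots,z_t)$, denote the law of $u$ by $\rho_u$, and denote the norm of
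$L^2:=L^2(\U,\rho_u;\V)\cong L^2(\U,\rho_u)\otimes\V$ by $\|\cdot\|_{\rho_u}$.
The model is
\[
v=\G^\dagger(u)+\epsilon,\qquad \G^\dagger\in L^2,\qquad
\E[\epsilon\mid u]=0,\qquad \E\|\epsilon\|_\V^2\le\sigma^2 .
\]

\paragraph{Finite-resolution and limiting kernels.}
A measurable input encoder $\mathcal E_1^{d_1}:\U\to\R^{d_1}$ and a Mercer kernel
$k$ on $\R^{d_1}$ define the kernel
$k_{d_1}(u,u')=k(\mathcal E_1^{d_1}u,\mathcal E_1^{d_1}u')$. The output encoder
followed by its decoder is an orthogonal projection $P=P_2^{d_2}$ on $\V$. Let
$k_\infty$ be a second positive semi-definite kernel on $\U$, called the limiting
kernel. The integral operators of $k_{d_1}$ and $k_\infty$ on $L^2(\U,\rho_u)$
are $L_{d_1}$ and $L_\infty$, and
\[
\Delta:=\|L_{d_1}-L_\infty\| .
\]
We assume throughout that
\begin{equation}\label{eq:kappa}
k_{d_1}(u,u)\le\kappa^2\quad\text{for $\rho_u$-almost every }u,
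\qquad \|L_\infty\|\le\kappa^2 .
\end{equation}
This is implied by the standing Condition of \cite[Section~3]{SYZ}, which
requires the first bound for all large $d_1$, and $\Delta\to0$ as $d_1\to\infty$.
Indeed, the first bound gives $\|L_{d_1}\|\le\kappa^2$, and the second follows in
the limit.

\paragraph{The integral operator on the RKHS.}
Let $\HK$ be the separable RKHS of the operator-valued kernel $K:=k_{d_1}P$, so
that $\langle h,K(\cdot,u)v\rangle_K=\langle h(u),v\rangle_\V$. For almost every
$u$,
\begin{equation}\label{eq:section}
\|K(\cdot,u)v\|_K\le\kappa\|v\|_\V,\qquad \|h(u)\|_\V\le\kappa\|h\|_K .
\end{equation}
The natural map $J:\HK\to L^2$ therefore has norm at most $\kappa$, and its
adjoint is $J^*\G=\int K(\cdot,u)\G(u)\,\mathrm d\rho_u(u)$. We write $L\G$ for
this integral. Thus $L=JJ^*=L_{d_1}\otimes P$ on $L^2$, and $L=J^*J$ on $\HK$. On
both spaces $0\le L\le\kappa^2I$, and
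\begin{equation}\label{eq:norm}
\|h\|_{\rho_u}^2=\langle Lh,h\rangle_K,\qquad h\in\HK .
\end{equation}

\section{Error Bounds for Encoder--Decoder Kernel SGD}\label{sec:bounds}

\paragraph{The algorithm.}
Running regularized SGD on the encoded samples and decoding the result gives the
iteration studied in \cite{SYZ}:
\begin{equation}\label{eq:sgd}
\G_1=0,\qquad
\G_{t+1}=(1-\lambda\eta_t)\G_t-\eta_tK(\cdot,u_t)\big(\G_t(u_t)-Pv_t\big).
\end{equation}
Every iterate takes its values in the range of $P$.

\begin{assumption}\label{ass:source}
There are $r>0$ and $\Gsrc\in L^2$ with
$\G^\dagger=(L_\infty^r\otimes I_\V)\Gsrc$.
\end{assumption}

The input-side error and the output-encoding error are
\[
E_{\mathrm{enc}}:=\Delta^{2\min\{r,1\}}+\lambda^{2\min\{r,1\}},\qquad
E_{\mathrm{out}}:=\E\big\|(I_\V-P)\G^\dagger(u)\big\|_\V^2 .
\]
Constants implied by $\lesssim$ depend only on $\kappa$, $\sigma$,
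$\|\Gsrc\|_{\rho_u}$, $r$, and $\theta$. In particular, they do not depend on
$d_1$, $d_2$, $\Delta$, $\lambda$, the step-size scale $\eta$, or the number of
iterations $T$. We begin with the online setting.

\begin{theorem}[Decreasing step sizes]\label{thm:online}
Let Assumption~\ref{ass:source} hold, and let $0<\theta<1$, $0<\lambda\le1$, and
$0<\eta\le\bar\eta:=\theta/(5(\kappa^2+1))$. If $\eta_t=\eta t^{-\theta}$, then
for every $T\ge1$,
\[
\E\|\G_{T+1}-\G^\dagger\|_{\rho_u}^2\lesssim
E_{\mathrm{enc}}+E_{\mathrm{out}}+C_{\mathrm{sgd}}\,T^{-\theta},
\]
where
\[
C_{\mathrm{sgd}}:=\eta^{-2r}(\lambda\eta)^{\min\{2r-\frac{\theta}{1-\theta},\,0\}}
+\eta\,\Gamma,\qquad
\Gamma:=\begin{cases}
1+\log(1+\lambda^{-1}),&0<\theta<\frac12,\\[1mm]
1+\log\big(1+(\lambda\eta)^{-1}\big),&\theta=\frac12,\\[1mm]
(\lambda\eta)^{-\frac{2\theta-1}{1-\theta}},&\frac12<\theta<1 .
\end{cases}
\]
\end{theorem}

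In the finite-horizon setting, the step size is constant and depends on $T$.

\begin{theorem}[Constant step sizes]\label{thm:horizon}
Let Assumption~\ref{ass:source} hold, let $\theta,\lambda,\eta$ be as in
Theorem~\ref{thm:online}, and let $T\ge1$. If $\eta_t=\eta T^{-\theta}$ for
$1\le t\le T$, then
\[
\E\|\G_{T+1}-\G^\dagger\|_{\rho_u}^2\lesssim
E_{\mathrm{enc}}+E_{\mathrm{out}}+\widetilde C_{\mathrm{sgd}}\,T^{-\theta},
\]
where
\[
\widetilde C_{\mathrm{sgd}}:=
\eta^{-2r}(\lambda\eta)^{\min\{2r-\frac{\theta}{1-\theta},\,0\}}
+\eta\big[1+\log(1+\lambda^{-1})\big].
\]
\end{theorem}

\paragraph{Discussion of the theorems.}
These are Theorems~4.1 and~4.2 of \cite{SYZ}, with the same coefficients. There
$\eta$ is called $\eta_1$ in the first theorem, and $\theta$ is called $\theta'$
in the second. The step-size threshold, which those statements leave unspecified,
is explicit here.

\begin{remark}[Non-diagonal kernels]
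The proof does not need $K$ to be a scalar kernel times $P$. It applies verbatim
to \eqref{eq:sgd} for any measurable operator-valued kernel with a separable RKHS
such that $K=PKP$ and $\|K(u,u)\|\le\kappa^2$ almost everywhere, with
$\Delta:=\|L-L_\infty\otimes P\|$. This supplies the kernel part of the extension
proposed at the end of \cite[Section~6.3]{SYZ}. We do not treat the accompanying
comparison with network training.
\end{remark}

\section{Proofs for Section~\ref{sec:bounds}}\label{sec:proofs}

Fix $T\ge1$, and put $a:=\kappa^2+1$ and $\tau:=T\eta_T$. Until
Subsection~\ref{sec:final}, we use only the following properties, which both
schedules have:
\begin{equation}\label{eq:steps}
\eta_1\ge\dots\ge\eta_T>0,\qquad \eta_t\le\bar\eta\,t^{-\theta},\qquad
\bar\eta=\frac{\theta}{5a}.
\end{equation}
In particular $a\eta_t\le1$. Note also that the spectrum of $L+\lambda I$ lies in
$[\lambda,a]$.

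Let $\F:=P\circ\G^\dagger$. By \eqref{eq:section} and induction,
$\E\|\G_t\|_K^2<\infty$, so we may define
\[
\Gbar_t:=\E\,\G_t,\qquad D_t:=\G_t-\Gbar_t,\qquad V_t:=\E\|D_t\|_{\rho_u}^2 .
\]
Since $\G_{T+1}-\F$ takes values in the range of $P$ and $\E D_{T+1}=0$,
\begin{equation}\label{eq:decomp}
\E\|\G_{T+1}-\G^\dagger\|_{\rho_u}^2
=E_{\mathrm{out}}
+\underbrace{\|\F-\Gbar_{T+1}\|_{\rho_u}^2}_{\text{squared bias}}
+\underbrace{V_{T+1}}_{\text{variance}} .
\end{equation}
The vector $g_t:=K(\cdot,u_t)(Pv_t-\G_t(u_t))$ has conditional mean
$\E[g_t\mid z^{t-1}]=L(\F-\G_t)$. Writing $\xi_t:=g_t-\E[g_t\mid z^{t-1}]$, we
split \eqref{eq:sgd} into
\begin{align}
\Gbar_{t+1}&=\big(I-\eta_t(L+\lambda I)\big)\Gbar_t+\eta_tL\F,
&\Gbar_1&=0,\label{eq:mean}\\
D_{t+1}&=\big(I-\eta_t(L+\lambda I)\big)D_t+\eta_t\xi_t,
&D_1&=0.\label{eq:fluct}
\end{align}

\subsection{Estimation of the Bias}

The following lemma moves the source condition from the limiting kernel to $L$.

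\begin{lemma}\label{lem:power}
Let $r>0$, and let $A,B$ be self-adjoint operators with $0\le A,B\le aI$. Then
$\|A^r-B^r\|\le C\|A-B\|^{\min\{r,1\}}$, where $C$ depends only on $r$ and $a$.
\end{lemma}

\begin{proof}
Rescale so that $0\le A,B\le I$. We may assume that $r\ne1$ and
$\delta:=\|A-B\|>0$. The binomial series $x^r=\sum_{n\ge0}c_n(1-x)^n$ has
coefficients $c_n=\prod_{j=1}^n\big(1-\frac{1+r}{j}\big)=O(n^{-1-r})$, so it
converges uniformly on $[0,1]$. As $I-A$ and $I-B$ are contractions,
$\|(I-A)^n-(I-B)^n\|\le\min\{2,n\delta\}$. Hence
\[
\|A^r-B^r\|\le C_r\sum_{n\ge1}n^{-1-r}\min\{2,n\delta\}.
\]
For $r>1$ the sum is at most $\delta\sum_{n\ge1}n^{-r}$. For $r<1$ we use that
the summand is decreasing, and bound the sum by
\[
\int_0^\infty s^{-1-r}\min\{2,s\delta\}\,\mathrm ds
=\delta^r\int_0^\infty s^{-1-r}\min\{2,s\}\,\mathrm ds
=\frac{2^{1-r}}{r(1-r)}\,\delta^r .\qedhere
\]
\end{proof}

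\begin{proposition}\label{prop:bias}
Under \eqref{eq:steps}, we have
$\|\F-\Gbar_t\|_{\rho_u}\le\|\G^\dagger\|_{\rho_u}$ for $1\le t\le T+1$. If
Assumption~\ref{ass:source} holds as well, then
\[
\|\F-\Gbar_{T+1}\|_{\rho_u}^2\lesssim
E_{\mathrm{enc}}+\tau^{-2r}e^{-2\lambda\tau}.
\]
\end{proposition}

\begin{proof}
We work in $L^2$. Solving \eqref{eq:mean} gives $\F-\Gbar_{t+1}=q_t(L)\F$ for
$0\le t\le T$, where
\[
q_t(x):=\frac{\lambda}{x+\lambda}
+\frac{x}{x+\lambda}\prod_{j=1}^t\big(1-\eta_j(x+\lambda)\big).
\]
On $[0,\kappa^2]$ we have $0\le q_t\le1$, which proves the first claim. Since
$\sum_{j\le T}\eta_j\ge\tau$, on the same interval
\[
x^rq_T(x)\le\frac{\lambda x^r}{x+\lambda}+x^re^{-(x+\lambda)\tau}
\lesssim\lambda^{\min\{r,1\}}+\tau^{-r}e^{-\lambda\tau}.
\]
Here we used $\lambda^{1-r}x^r\le x+\lambda$ if $r\le1$,
$x^r\le\kappa^{2r-2}x$ if $r>1$, and $\sup_{y\ge0}y^re^{-y}<\infty$.

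Put $L_*:=L_\infty\otimes P$. Then $0\le L_*\le\kappa^2I$,
$\|L_*-L\|\le\Delta$, and $\F=(L_\infty^r\otimes P)\Gsrc=L_*^r\Gsrc$. Because
$\|q_T(L)\|\le1$, Lemma~\ref{lem:power} gives
\[
\|q_T(L)\F\|_{\rho_u}
\le\big(\|q_T(L)L^r\|+\|L_*^r-L^r\|\big)\|\Gsrc\|_{\rho_u}
\lesssim\lambda^{\min\{r,1\}}+\tau^{-r}e^{-\lambda\tau}+\Delta^{\min\{r,1\}} .
\]
Squaring proves the second claim.
\end{proof}

\subsection{Estimation of the Variance}

\begin{proposition}\label{prop:variance}
Let $M:=\sigma^2+\|\G^\dagger\|_{\rho_u}^2$. Under \eqref{eq:steps},
\[
V_{T+1}\le2\kappa^2M\bigg(\eta_{\lfloor T/2\rfloor+1}\log\frac a\lambda
+\frac{2}{\tau}\,e^{-\lambda\tau/2}\sum_{j=1}^T\eta_j^2\bigg).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: one SGD step above a cutoff.}
For $x\in[\lambda,a]$, let $Q_x:=\mathbf 1_{(x,\infty)}(L+\lambda I)$ be the
spectral projection on $\HK$, and set $N_t(x):=\E\|Q_xD_t\|_K^2$. For
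$s\in[\lambda,a]$ we have
$\int_\lambda^a\mathbf 1_{(x,\infty)}(s)\,\mathrm dx=s-\lambda$. The spectral
theorem and \eqref{eq:norm} therefore give \eqref{eq:idea}, and hence
\begin{equation}\label{eq:layer}
V_t=\int_\lambda^aN_t(x)\,\mathrm dx .
\end{equation}
Centering does not increase a second moment. So \eqref{eq:section}, the identity
$\E[\epsilon\mid u]=0$, and the first claim of Proposition~\ref{prop:bias} yield
\[
\E\|\xi_t\|_K^2\le\kappa^2\,\E\|Pv_t-\G_t(u_t)\|_\V^2
=\kappa^2\big(\E\|P\epsilon\|_\V^2+\|\F-\Gbar_t\|_{\rho_u}^2+V_t\big)
\le\kappa^2(M+V_t).
\]
Now apply $Q_x$ to \eqref{eq:fluct} and take second moments. The projection
commutes with $I-\eta_t(L+\lambda I)$, which has norm at most $1-\eta_tx\le1$ on
the range of $Q_x$. The cross term vanishes, because $D_t$ is determined by
$z^{t-1}$ and $\E[\xi_t\mid z^{t-1}]=0$. Thus
\[
N_{t+1}(x)\le(1-\eta_tx)N_t(x)+\kappa^2(M+V_t)\,\eta_t^2,\qquad N_1(x)=0 .
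\]
For $0<x\le a$, define
\[
w_0(x):=0,\qquad w_t(x):=(1-\eta_tx)\,w_{t-1}(x)+\eta_t^2 .
\]
Comparing the two recursions and using \eqref{eq:layer}, we obtain
\begin{equation}\label{eq:key}
V_{t+1}\le\kappa^2\Big(M+\max_{j\le t}V_j\Big)\int_\lambda^aw_t(x)\,\mathrm dx,
\qquad 1\le t\le T .
\end{equation}

\emph{Step 2: the scalar recursion.}
Clearly $0\le w_t(x)\le\sum_{j\le t}\eta_j^2$. Let $0\le m<t\le T$. For
$m<j\le t$, the inequality $\eta_j\le\eta_{m+1}$ gives
$w_j(x)-\eta_{m+1}/x\le(1-\eta_jx)\big(w_{j-1}(x)-\eta_{m+1}/x\big)$. Since
$0\le1-\eta_jx\le e^{-x\eta_t}$, it follows that
\begin{equation}\label{eq:scalar}
w_t(x)\le\frac{\eta_{m+1}}{x}+e^{-x(t-m)\eta_t}\sum_{j=1}^m\eta_j^2 .
\end{equation}

\emph{Step 3: integration over the cutoff.}
First take $m=\lfloor\sqrt{a/x}\rfloor$. By \eqref{eq:steps} and
\eqref{eq:scalar},
\[
w_t(x)\le\frac{\bar\eta}{x}\Big(\frac xa\Big)^{\theta/2}
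+\bar\eta^2\sqrt{\frac ax}.
\]
This also holds when $m\ge t$, since then $w_t(x)\le m\bar\eta^2$. Hence
\[
\int_0^aw_t(x)\,\mathrm dx\le\frac{2\bar\eta}{\theta}+2a\bar\eta^2
\le\frac{12}{25a}\le\frac1{2\kappa^2}.
\]
So \eqref{eq:key} gives $V_{t+1}\le\frac12(M+\max_{j\le t}V_j)$. As $V_1=0$, we
get $V_t\le M$ for all $t\le T$. Applying \eqref{eq:key} once more, now with
$t=T$ and with $m=\lfloor T/2\rfloor$ in \eqref{eq:scalar}, we find
\[
V_{T+1}\le2\kappa^2M\int_\lambda^a
\bigg(\frac{\eta_{\lfloor T/2\rfloor+1}}{x}
+e^{-x\tau/2}\sum_{j=1}^T\eta_j^2\bigg)\mathrm dx .
\]
Integrating proves the claim.
\end{proof}

\subsection{Proof of the Theorems in Section~\ref{sec:bounds}}\label{sec:final}

\begin{proof}[Proof of Theorems~\ref{thm:online} and~\ref{thm:horizon}]
It remains to insert the two schedules into Propositions~\ref{prop:bias}
and~\ref{prop:variance}. Both have $\eta_T=\eta T^{-\theta}$,
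$\tau=\eta T^{1-\theta}$, and $\eta_{\lfloor T/2\rfloor+1}\le2\eta_T$. Put
$T_*:=(\lambda\eta)^{-1/(1-\theta)}\ge1$, so that
$\lambda\tau=(T/T_*)^{1-\theta}$. For $\alpha\ge0$, the function
$y^\alpha\exp(-y^{1-\theta}/2)$ is bounded on $(0,\infty)$. Using also $T\ge1$
and $\log T\le\log T_*+T/T_*$, we obtain, for each fixed $\alpha\in\R$,
\begin{equation}\label{eq:trade}
T^\alpha e^{-\lambda\tau/2}\lesssim T_*^{\max\{\alpha,0\}},\qquad
(1+\log T)\,e^{-\lambda\tau/2}\lesssim1+\log T_* .
\end{equation}

For the bias, the choice $\alpha=\theta-2r(1-\theta)$ gives
\[
\tau^{-2r}e^{-2\lambda\tau}
=\eta^{-2r}\,T^{-\theta}\,T^{\alpha}e^{-2\lambda\tau}
\lesssim\eta^{-2r}(\lambda\eta)^{\min\{2r-\frac{\theta}{1-\theta},\,0\}}\,
T^{-\theta}.
\]
This accounts for the first term of $C_{\mathrm{sgd}}$ and of
$\widetilde C_{\mathrm{sgd}}$.

For the variance, we have $M\le\sigma^2+\kappa^{4r}\|\Gsrc\|_{\rho_u}^2$, so
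Proposition~\ref{prop:variance} gives
\[
V_{T+1}\lesssim\eta T^{-\theta}\Big(\log\frac a\lambda+R\,e^{-\lambda\tau/2}\Big),
\qquad R:=\frac1T\sum_{j=1}^T\frac{\eta_j^2}{\eta_T^2}.
\]
For constant step sizes $R=1$, and \eqref{eq:decomp} yields
Theorem~\ref{thm:horizon}.

For decreasing step sizes, $R=T^{2\theta-1}\sum_{j\le T}j^{-2\theta}$. Up to a
constant, this is at most $1$, $1+\log T$, or $T^{2\theta-1}$, according as
$\theta<\frac12$, $\theta=\frac12$, or $\theta>\frac12$. By \eqref{eq:trade},
$Re^{-\lambda\tau/2}$ is then at most a constant times $1$, $1+\log T_*$, or
$T_*^{2\theta-1}$, respectively. Thus $Re^{-\lambda\tau/2}\lesssim\Gamma$.
Finally, $\log(a/\lambda)\lesssim\Gamma$ in all three cases, because
$1\le\lambda^{-1}\le(\lambda\eta)^{-1}$. Hence
$V_{T+1}\lesssim\eta\,\Gamma\,T^{-\theta}$, and \eqref{eq:decomp} yields
Theorem~\ref{thm:online}.
\end{proof}

\end{document}
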